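\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\risk}{\mathrm{risk}}

\title{Choosing Without Labels: Minimax Rates for Supervised Fine-Tuning, Best-of-N, and Their Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

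\begin{document}
\maketitle

\begin{abstract}
Somerstep et al.\ asked whether $n$ training prompts are better spent on supervised fine-tuning or on a verifier for Best-of-N, and they analyzed one training rule for each. We compare the best possible uses of the two kinds of data. The reward class is an arbitrary binary class. The demonstrations come from the base model tilted toward correct responses, as in rejection sampling. We prove that demonstrations alone learn exactly the classes that reward labels learn: those with finite comparison dimension $d$, which include classes of infinite VC dimension. Up to logarithms, the worst-case risk is $d/(\alpha n)$ from reward labels, where $\alpha$ is the coverage of the base model, and $\sqrt{d/n}$ from demonstrations. Grading one of the learner's own responses on each demonstrated prompt gives $d/n$, which is optimal and which neither kind of data achieves alone. The upper bounds rest on two online algorithms whose mistake bounds do not depend on the number of candidate responses.
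\end{abstract}

\section{INTRODUCTION}

A pre-trained language model often solves a new task some of the time. Post-training tries to turn these occasional successes into reliable ones. Two kinds of data are commonly collected for this purpose.

\textbf{Supervised Fine Tuning:} Supervised fine-tuning (SFT) uses demonstrations of good responses. Many pipelines obtain them from the model itself, by sampling responses and keeping those that pass a check \citep{star,raft}. The rejected responses are discarded. What remains is a random correct response for each prompt, with no record of which responses would have been wrong.

\textbf{Inference Time Compute:} Best-of-N (BoN) uses responses labeled as right or wrong. A verifier is trained on these labels and then selects among $N$ fresh samples at test time \citep{cobbe}. Keeping the rejected responses in order to train a verifier is known to help in practice \citep{vstar}. In the experiment of \citet{cobbe}, fine-tuning is ahead on small training sets and verification is ahead on large ones.

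\subsection{Main Question and Motivation}

\citet{source} posed the comparison as a problem in learning theory. They analyzed empirical risk minimization (ERM) for the next token loss and for the reward classification loss. They found that SFT is favored when responses are deterministic and the model is well specified, and that BoN can be favored otherwise. They left open the convergence of SFT with random responses.

Their examples in favor of BoN concern a particular training objective. In those examples the reward depends only on the last token and every demonstration displays that token, so the demonstrations determine all the reward labels. This leaves open whether either kind of \emph{data} is better.

\begin{tcolorbox}[title=Primary Question,colframe=blue!40!black,colback=blue!2!white,fonttitle=\bfseries]
Give the learner a base model and let it use its data optimally. Which reward classes can it learn from random demonstrations, and which from reward labels? How far apart can the two rates be, and what is gained by having both?
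\end{tcolorbox}

\section{PROBLEM SET UP AND RESULTS}

We use the notation of \citet{source}. Let $\Sigma=\{0,1\}$. Prompts $x$ lie in the set $\Sigma'$ of finite strings and responses $y$ lie in $\Sigma^T$. A task consists of a prompt distribution $P_X$, a base policy $\pi_0(y|x)$, a binary reward $r_*$, and a teacher $\pi_{\rm SFT}(y|x)$. A response is \emph{correct} if $r_*(x,y)=1$. Write $P_0(x)$ for the probability that a draw from $\pi_0(\cdot|x)$ is correct. We assume that $P_0(x)\ge\alpha$ on the support of $P_X$, for a known \emph{coverage constant} $\alpha\in(0,1/2]$.

The learner knows a class $\cR$ of binary rewards and has access to $\pi_0$. After training on $n\ge2$ independent prompts, it answers a fresh prompt $x$ with a response $\hat y$. Its \emph{risk} is $\Pr(r_*(x,\hat y)=0)$, where the probability includes the training data. Responses chosen by the learner must lie in the support of $\pi_0(\cdot|x)$. This holds for BoN and for every policy at finite KL divergence from the base model. Our general upper bounds only sample from $\pi_0$. Our lower bounds hold even if $\pi_0$ and $P_X$ are known.

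A task is \emph{$\kappa$-realizable} if some $r\in\cR$ satisfies $P_X\{x:r(x,\cdot)\neq r_*(x,\cdot)\}\le\kappa$. When $\kappa$ is not mentioned, $r_*\in\cR$. Logarithms are natural. The constants $c,C>0$ are absolute unless stated otherwise.

Choosing a correct response only requires comparing responses to the same prompt. The relevant measure of complexity reflects this.

\begin{definition}\label{def:dim}
Triples $(x_i,y_i^0,y_i^1)_{i\le k}$ are \emph{shattered} by $\cR$ if for every $b\in\{0,1\}^k$ some $r\in\cR$ has $r(x_i,y_i^{b_i})=1$ and $r(x_i,y_i^{1-b_i})=0$ for all $i$. The \emph{comparison dimension} $d(\cR)$ is the supremum of such $k$.
\end{definition}

Always $d(\cR)\le\VC(\cR)$, because the points $(x_i,y_i^1)$ are then shattered in the usual sense. The gap can be infinite.

\begin{example}\label{ex}
For a class $\cS$ of real-valued scores, consider the \emph{threshold rewards} $\one\{s(x,y)\ge\tau(x)\}$, where $s\in\cS$ and $\tau$ is an arbitrary function. The model can rank responses, but it does not know how demanding each prompt is.
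\begin{enumerate}
\item \emph{Prefix rewards.} Let $\cF$ be a class of next token predictors, and let $f^{\rm AR}(x)\in\Sigma^T$ be the response generated by $f$. A response is correct if its first $\tau(x)\in[T]$ tokens agree with $f^{\rm AR}(x)$. The case $\tau\equiv T$ is the 0-1 reward of \citet{source}. Here $d(\cR)\le\VC(\cF)$, while $\VC(\cR)=\infty$ for $T\ge2$.
\item \emph{Linear scores.} If $s(x,y)=\langle\theta,\Phi(x,y)\rangle$ with $\theta\in\mathbb R^d$, then $d(\cR)\le d$.
\end{enumerate}
\end{example}

\subsection{Generation-Verification}

\emph{BoN data} consists of $n$ independent triples $(x_i,y_i,r_*(x_i,y_i))$ with $x_i\sim P_X$ and $y_i\sim\pi_0(\cdot|x_i)$.

\subsection{Supervised Fine Tuning}

\emph{SFT data} consists of $n$ independent pairs $(x_i,y_i)$ with $x_i\sim P_X$ and $y_i\sim\pi_{\rm SFT}(\cdot|x_i)$. No reward is ever observed.

\begin{definition}\label{def:tilt}
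For $\gamma\in(0,1]$, a teacher is \emph{$\gamma$-tilted} if, for an unknown function $\gamma(x)\in[\gamma,1]$,
\[
\pi_{\rm SFT}(y|x)=\gamma(x)\,\frac{\pi_0(y|x)\,r_*(x,y)}{P_0(x)}+(1-\gamma(x))\,\pi_0(y|x).
\]
We call the $1$-tilted teacher \emph{perfect}.
\end{definition}

Every reweighting of $\pi_0$ by an increasing function of the reward has this form. The number $\gamma(x)$ is the fraction of the base model's errors that the teacher removes. Rejection sampling gives the perfect teacher. The KL-regularized optimum, proportional to $\pi_0e^{r_*/\lambda}$, is tilted. So is Best-of-$k$ with the true reward, for which $\gamma(x)=1-(1-P_0(x))^{k-1}$.

In \emph{SFT with verification}, the learner receives SFT data and may also ask for the reward of one response of its choice on each training prompt.

\subsection{Summary of Findings}

Call $\cR$ learnable from a kind of data if, for each fixed $\alpha$ and $\gamma$, some learner has worst-case risk tending to zero with $n$.

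\begin{theorem}[Learnability]\label{thm:equiv}
For every $T$ and every class $\cR$ of binary rewards, the following are equivalent: $\cR$ is learnable from BoN data; $\cR$ is learnable from the SFT data of a tilted teacher; $d(\cR)<\infty$.
\end{theorem}

\begin{theorem}[Informal, Rates]\label{thm:informal}
Up to powers of $\log(n/\alpha)$, and with rates truncated at $1$, the optimal worst-case risk over classes of comparison dimension $d$ is as follows.
\begin{center}
\begin{tabular}{lc}
\toprule
Data & Risk\\
\midrule
BoN & $d/(\alpha n)$\\
SFT, $\gamma$-tilted teacher & $\gamma^{-1}\sqrt{d/n}$\\
SFT with verification, perfect teacher & $d/n$\\
\bottomrule
\end{tabular}
\end{center}
None of the upper bounds depends on $T$ except through $d$ and $\alpha$.
\end{theorem}

The upper bounds are Theorems \ref{thm:bon}, \ref{thm:sft} and \ref{thm:both}. The last two are the main results. The lower bounds are Proposition \ref{prop:lower} and Theorem \ref{thm:cross}. Theorem \ref{thm:equiv} follows from Theorems \ref{thm:bon} and \ref{thm:sft} and Proposition \ref{prop:lower}. Section \ref{sec:limits} also compares the two kinds of data under misspecification and under limits on computation.

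\begin{tcolorbox}[title=Answer,colframe=blue!40!black,colback=blue!2!white,fonttitle=\bfseries]
\begin{itemize}
\item Tilted demonstrations and reward labels learn the same classes.
\item Reward labels pay a factor $1/\alpha$ for coverage. Demonstrations avoid this factor, but their rate can be as slow as $1/\sqrt n$. For a perfect teacher, the worst-case curves cross near $n=d/\alpha^2$.
\item Using both on the same prompts removes both costs.
\end{itemize}
\end{tcolorbox}

\subsection{Practical implication of findings}

\begin{itemize}
\item A demonstration should be contrasted with samples from the base model. What it reveals about correctness is how it differs from those samples.
\item A student can become nearly perfect without reward labels even if its teacher is usually wrong, provided the teacher is tilted.
\item Discarding rejected responses can change the number of prompts needed for risk $\varepsilon$ from order $1/\varepsilon$ to order $1/\varepsilon^2$. Up to logarithms, it never costs more.
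\item The fast rate is attained by grading the current model's own responses on prompts that also have demonstrations. This resembles the pipeline of \citet{cobbe}, who train the verifier on samples from a fine-tuned generator.
\end{itemize}

The crossing has the same direction as the one observed by \citet{cobbe}. Their demonstrations were written by people, so our model offers a possible mechanism and does not describe that experiment.

\subsection{Related Work}

For deterministic demonstrations, \citet{hmm} and \citet{li} removed the dependence on $T$ from the sample complexity. With many correct responses, \citet{joshi} learn a finite reward class from arbitrary correct demonstrations at rate $\log|\cR|/n$. \citet{pour} give online characterizations, including one for a model in which the learner also sees whether its answer was right. \citet{hmpsw} study PAC learning with at most $\ell$ correct answers. Their bound for arbitrary demonstrators is $\tilde O(\varepsilon^{-\ell})$, and the exponent is necessary even for classes that are easy with reward feedback. The classes of Example \ref{ex} are infinite and can have exponentially many correct answers. They need not be learnable from arbitrary demonstrators (Remark \ref{rem:teacher}). For tilted teachers we show that the exponent is never worse than $2$.

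On the selection side, \citet{huang} study coverage for a given reward model. \citet{hwx} introduce an alignment dimension for learning to select, and observe that finite VC dimension is unnecessary. Definition \ref{def:dim} is in the same spirit, and we claim no novelty for learnability from reward labels. The preprint \citet{baselines} studies selection from one reward bit, and considers pairwise comparisons in which ties receive random labels.

The closest earlier separation is due to \citet{setlur}. They contrast $1/\sqrt n$ rates without a verifier against $1/n$ rates with one, when the rewards of the expert's responses vary. Our lower bound holds when every demonstration has maximal reward, and our upper bound holds for every learnable class.

Several tools are borrowed. Lemma \ref{lem:finite} combines the compression scheme for partial concepts of \citet{ahhm} with the enumeration idea of \citet{hklm}. Hiding a positive example among base samples is the device of noise contrastive estimation \citep{ma}. The weight updates follow \citet{lw}. Identity \eqref{eq:identity} is a discrete form of Khintchine's inversion formula for mixtures of uniform distributions. Playing a fixed point of the weighted experts follows \citet{bm}. Section \ref{sec:both} uses maximal lotteries \citep{fishburn}, which appear in learning in \citet{dudik}. A related game is used for learning from random counterexamples by \citet{ad}.

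\section{ANALYSIS OF BoN}\label{sec:bon}

We first describe a reduction shared by all three learners. A \emph{pool} is a pair $(x,A)$ with $A=(A_1,\dots,A_N)\in(\Sigma^T)^N$. A \emph{ranker} $h$ assigns to every pool a strict total order $\succ_h$ on $[N]$. A \emph{top set} of $h$ is an initial segment of that order. We say that $h$ \emph{sorts} a pool for $r$ if $\{j:r(x,A_j)=1\}$ is a top set, possibly empty.

\begin{lemma}\label{lem:finite}
Let $d(\cR)\le d$ with $d\ge1$, and let $N\ge2$. From $m$ unlabeled pools drawn independently from any distribution $Q$, one can construct a finite set $\cH$ of rankers such that $\log|\cH|\le Cd\log^2(mN)$ and, for every $r\in\cR$,
\[
\E\min_{h\in\cH}Q(h\text{ does not sort the pool for }r)\le\frac{Cd\log^2(mN)}{m}.
\]
\end{lemma}

Put $N=\lceil 8\log(n)/\alpha\rceil$ and $m=\lfloor n/2\rfloor$. Each learner proceeds as follows.
\begin{enumerate}
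\item Turn each training response into a pool, by placing it at a uniformly random position $J$ among $N-1$ fresh draws from $\pi_0$.
\item Build $\cH$ from the first $m$ pools.
\item Run an online algorithm on the next $m$ pools. It maintains weights $w_t$ on $\cH$, starting from $w_1\equiv1$. In round $t$ it computes a distribution $\mu_t$ on $[N]$ from $w_t$ and the pool.
\item At test time, draw $t$ uniformly from $[m]$ and draw a pool of $N$ fresh responses. Select an entry using the distribution computed from $w_t$ and this pool.
\end{enumerate}

We state the rates in terms of
\[
L=d\log^2(n/\alpha),\qquad d=\max\{d(\cR),1\}.
\]
For the threshold rewards of a finite score class $\cS$, one may instead take $L=\log(2|\cS|)$ in every theorem. In that case $\cH$ consists of the scores themselves, with ties broken by position, and one of them sorts every pool.

\begin{theorem}\label{thm:bon}
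There is a learner from BoN data whose risk on every $\kappa$-realizable task is at most
\[
C\left(\frac{L\log n}{\alpha n}+\kappa\right).
\]
\end{theorem}

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item Suppose $\cR$ shatters $d_0\ge2$ triples with distinct prompts. Then every learner has worst-case risk at least $\min\{1/4,(d_0-1)/(8n)\}$, even if it sees the reward of every response in the support of $\pi_0$ on each training prompt. If $d(\cR)=\infty$, then $d_0$ can be taken arbitrarily large.
\item If $2^T\ge1/\alpha$, there is a class with $d(\cR)=d$ on which one reward label per prompt gives worst-case risk at least $c\min\{1,d/(\alpha n)\}$. This holds even if the learner adaptively chooses which responses are labeled.
\end{enumerate}
\end{proposition}

\section{ANALYSIS OF SFT WITH RANDOM RESPONSES}

Fitting the demonstrations is not enough. Suppose the base model produces $00$ with probability $0.1$ and $01$ with probability $0.9$. On a quarter of the prompts only $00$ is correct, and on the others both are. A perfect teacher shows $01$ with probability $0.675$. Next token ERM over the two constant generators therefore converges to $01$, although $00$ is always correct.

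\subsection{Estimating mistakes that are never observed}

Consider one pool, with an unknown nonempty set $S$ of correct positions. The learner plays $\mu$ and incurs the loss $\mu(S^c)$, which it does not see. It sees only a uniformly random $J\in S$. For a ranker $h$, define
\[
\phi_h^\mu(j)=\sum_{k:\,j\succ_h k}\mu(k)\;-\;\mu(j)\,\bigl|\{k:k\succ_h j\}\bigr| .
\]
If $S$ is a top set of $h$, then
\begin{equation}\label{eq:identity}
\frac1{|S|}\sum_{j\in S}\phi_h^\mu(j)=\mu(S^c).
\end{equation}
Indeed, each pair $j\succ_hk$ inside $S$ contributes $\mu(k)$ to $\phi_h^\mu(j)$ and $-\mu(k)$ to $\phi_h^\mu(k)$. Only the pairs with $j\in S$ and $k\notin S$ remain.

Thus a ranker that sorts the pool has an unbiased estimate of the learner's loss, whatever the threshold is. The estimate can be as low as $-(N-1)$, so a standard variance bound would introduce a power of $1/\alpha$. The next lemma avoids this through the choice of $\mu$.

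\begin{lemma}\label{lem:key}
For every probability distribution $p$ on orders of $[N]$ and every $\eta\in(0,1]$, there is a distribution $\mu$ on $[N]$ such that
\[
\sum_h p(h)\exp\bigl(\eta\,\phi_h^\mu(j)\bigr)\le1+3\eta^2\qquad\text{for all }j\in[N].
\]
\end{lemma}

The constraints are convex in $\mu$. In round $t$, our algorithm applies the lemma to the normalized weights to obtain $\mu_t$. It then observes $J_t$ and updates
\begin{equation}\label{eq:update}
w_{t+1}(h)=w_t(h)\cdot\tfrac12\Bigl(1+\exp\bigl(\eta\,\phi_h^{\mu_t}(J_t)\bigr)\Bigr).
\end{equation}
A ranker gains weight when it estimates that the learner is making mistakes. The total weight barely grows.

\begin{theorem}\label{thm:online}
Fix any $m$ pools, nonempty sets $S_t\subseteq[N]$, and $h_*\in\cH$. Let $J_t\sim q_t$ be independent. Put $e_t=\TV(q_t,\Unif(S_t))$ if $S_t$ is a top set of $h_*$, and $e_t=1$ otherwise. Then
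\[
\E\sum_{t=1}^m\mu_t(S_t^c)\le\frac{2\log|\cH|+4\sum_te_t}{\eta}+3\eta m .
\]
\end{theorem}

When all $e_t$ vanish, this gives $O(\sqrt{m\log|\cH|})$ mistakes for every $N$.

\subsection{Rate of convergence for SFT}

\begin{theorem}\label{thm:sft}
For every $\cR$, $\alpha$ and $\kappa\in[0,1]$, there is a learner from SFT data with the following guarantee. Suppose the task is $\kappa$-realizable and $\E_x\TV(\pi_{\rm SFT}(\cdot|x),\pi^\circ(\cdot|x))\le\kappa$ for some $\gamma$-tilted teacher $\pi^\circ$. Then the risk is at most
\[
\frac C\gamma\left(\sqrt{\frac Ln}+\sqrt\kappa\right).
\]
The learner does not need to know $\gamma$.
\end{theorem}

For the prefix rewards of a finite class $\cF$ and a perfect teacher, the risk is $O(\sqrt{\log(2|\cF|)/n})$. Neither $T$ nor $\alpha$ appears. Coverage affects only the number of unlabeled draws from $\pi_0$.

\begin{remark}\label{rem:teacher}
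Some assumption on the teacher is necessary. There is a class with $d(\cR)=1$ on which every learner from SFT data has worst-case risk at least $1/4$ for all $n$, if the teacher is only required to be correct and to satisfy $\pi_{\rm SFT}\le\pi_0/\alpha$. See Appendix \ref{app:sftlower}.
\end{remark}

\subsection{Where reward labels do better}\label{sec:limits}

The first result shows that the square root is necessary and that the learning curves can cross. It has no logarithmic slack.

\begin{theorem}\label{thm:cross}
For every $d\ge1$ and $\alpha\le1/2$, there are a class $\cF$ with $\VC(\cF)=d$, a set of prompts, and a single base policy with coverage $\alpha$, with the following property. For $T=2$, prefix rewards and a perfect teacher, the minimax risks over $r_*$ and over distributions on these prompts are
\[
\Theta\bigl(\min\{1,\sqrt{d/n}\}\bigr)\text{ from SFT data},\qquad
\Theta\bigl(\min\{1,d/(\alpha n)\}\bigr)\text{ from BoN data}.
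\]
For $\alpha=1/2$ and $\gamma$-tilted teachers, the first becomes $\Theta(\min\{1,\gamma^{-1}\sqrt{d/n}\})$.
\end{theorem}

\citet{source} suggest that BoN is more robust to misspecification. In our setting this holds against every algorithm. The limiting risk in Theorem \ref{thm:bon} is $O(\kappa)$, whereas the term $\sqrt\kappa$ in Theorem \ref{thm:sft} is necessary when $\alpha\le\sqrt\kappa$.

\begin{theorem}\label{thm:floor}
There is a class with $d(\cR)=1$ such that, for all $n$, $\alpha\le1/2$ and $\kappa\in(0,1]$, every learner from the SFT data of a perfect teacher has risk at least $c\min\{\sqrt\kappa,\kappa/\alpha\}$ on some $\kappa$-realizable task.
\end{theorem}

For fixed $\alpha$, reward labels give risk $\tilde O(1/n)$ on every learnable class. Demonstrations have a continuum of rates, even in dimension one.

\begin{theorem}\label{thm:continuum}
For every $a\in[3/4,1)$ there is a class with $d(\cR)=1$ whose minimax risk from the SFT data of a perfect teacher lies between $cn^{-a}$ and $Cn^{-a}\sqrt{\log n}$ for all large $n$. Here the learner may evaluate $\pi_0$, and $c,C$ depend on $a$ and $\alpha$.
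\end{theorem}

Finally, rejected responses can save computation.

\begin{proposition}\label{prop:comp}
Take two responses, a uniform base policy, and the threshold rewards of linear scores in $\mathbb R^d$, with the feature vectors given in the prompt. From BoN data, linear programming achieves risk $O(d\log(n)/n)$. A learner that reaches risk $\varepsilon$ from the SFT data of a perfect teacher in time $\mathrm{poly}(d,1/\varepsilon)$ would learn halfspaces with Massart noise to expected excess error $2\varepsilon$ in polynomial time.
\end{proposition}

\citet{dkmr} show that no polynomial-time algorithm learns halfspaces with Massart noise to arbitrarily small constant excess error, assuming subexponential hardness of Learning with Errors.

\section{SFT WITH VERIFICATION}\label{sec:both}

Now the learner also sees whether its own choice was correct. For a distribution $\mu$ on $[N]$, define the quantile of position $j$ under $h$ by
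\[
u_h(j)=\tfrac12\mu(j)+\sum_{k:\,j\succ_hk}\mu(k).
\]
Given normalized weights $p$, a \emph{maximal lottery} is a $\mu$ with $\sum_hp(h)u_h(j)\le1/2$ for all $j$. Equality then holds on the support of $\mu$.

In round $t$, the algorithm draws $K_t$ from a maximal lottery $\mu_t$ and asks for its reward. If $K_t$ is correct, the weights are unchanged. Otherwise it uses the demonstrated position $J_t$ to update
\begin{equation}\label{eq:update2}
w_{t+1}(h)=w_t(h)\Bigl(1+\tfrac19\bigl[u_h(J_t)-2u_h(K_t)+\tfrac12\bigr]\Bigr).
\end{equation}
To see why this works, consider a ranker that sorts the pool. If mistakes are rare, they fall near the bottom of its order. If mistakes are common, the demonstration falls near the top. The coefficients in \eqref{eq:update2} turn either event into a constant expected gain per mistake.

\begin{theorem}\label{thm:online2}
Fix any $m$ pools, sets $S_t$ of correct positions, positions $J_t\in S_t$, and $h_*\in\cH$. Let $B$ be the number of rounds in which $S_t$ is not a top set of $h_*$. Then
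\[
\E\sum_{t=1}^m\mu_t(S_t^c)\le36\log|\cH|+8B.
\]
\end{theorem}

\begin{theorem}\label{thm:both}
There is a learner for SFT with verification with the following guarantee. Suppose the task is $\kappa$-realizable, the teacher produces only correct responses, and $\pi_{\rm SFT}\le\pi_0/\alpha$. Then the risk is at most $C(L/n+\kappa)$.
\end{theorem}

The perfect teacher satisfies these conditions, but the teacher need not be tilted. For this wider family of teachers, demonstrations alone can be useless (Remark \ref{rem:teacher}), and labels alone cost a factor $1/\alpha$ (Proposition \ref{prop:lower}). Together they match, up to logarithms, the worst-case rate available when every response of the base model is labeled.

\section{DISCUSSION AND LIMITATIONS}

We have determined which reward classes can be learned from tilted demonstrations, and the worst-case rates for demonstrations, reward labels and their combination. These are statements about the best use of the data. They do not close the gap in the analysis of teacher-forced ERM by \citet{source}. Our general learners enumerate a large set of rankers, and Proposition \ref{prop:comp} indicates that some inefficiency is unavoidable for SFT. Theorem \ref{thm:sft} requires a teacher that is close to a tilt of the learner's own base model. The necessity of finite dimension uses the requirement that responses lie in the support of that model. Three questions remain.
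\begin{enumerate}
\item Which exponents between $1/2$ and $3/4$ occur for SFT, and what determines the exponent of a given class?
\item What is the optimal rate when demonstrations and reward labels come from different prompts?
\item Do the results extend to real-valued rewards, with the goal of matching the teacher's expected reward?
\end{enumerate}

\appendix

\section{PRELIMINARIES}

\subsection{Standard tools}

We use the minimax theorem, Kakutani's fixed point theorem, and the inequalities of Hoeffding and Pinsker. We also use the following Chernoff bound. If $Z_1,\dots,Z_N\in[0,1]$ are i.i.d.\ with mean $z\ge\alpha$, then our choice of $N$ gives
\begin{equation}\label{eq:chernoff}
\Pr\Bigl(\tfrac1N\textstyle\sum_jZ_j<z/2\Bigr)\le e^{-\alpha N/8}\le1/n .
\end{equation}

A \emph{partial concept} takes values in $\{0,1,\star\}$. A class of partial concepts shatters a set if it realizes every $\{0,1\}$-pattern on it.

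\begin{lemma}[One-inclusion predictor; \citealp{hlw,ahhm}]\label{lem:oig}
For a partial class of VC dimension at most $d$, there is a map from labeled sequences to total binary functions with the following property. Given $s$ i.i.d.\ points from any finitely supported distribution, labeled by a concept of the class that never equals $\star$ on the support, its expected error is at most $d/(s+1)$.
\end{lemma}

We extend this map arbitrarily to unrealizable sequences.

\subsection{The claims in Example \ref{ex}}

For prefix rewards, take shattered triples and let $u_i$ be the longest common prefix of $y_i^0$ and $y_i^1$. If exactly one of these responses is correct under $(f,\tau)$, then its token following $u_i$ equals $f(x_i\circ u_i)$. Distinct patterns $b$ therefore give distinct vectors $(f(x_i\circ u_i))_i$, so $\cF$ shatters the strings $x_i\circ u_i$.

To see that $\VC(\cR)=\infty$, fix $f$ and flip the last token of $f^{\rm AR}(x)$. The result is correct exactly when $\tau(x)<T$, and this can be decided separately for each $x$.

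For linear scores, shattered triples give vectors $\Phi(x_i,y_i^1)-\Phi(x_i,y_i^0)$ on which linear functions realize every strict sign pattern. These vectors are linearly independent, so there are at most $d$ of them.

\subsection{A finite set of rankers}

\begin{proof}[Proof of Lemma \ref{lem:finite}]
For $r\in\cR$, let $c_r(x,y,y')$ be $1$ if $r(x,y)>r(x,y')$, $0$ if $r(x,y)<r(x,y')$, and $\star$ otherwise. These partial concepts have VC dimension $d(\cR)$. The $m$ pools contain at most $M=mN^2$ comparisons $(x,A_j,A_l)$ with $j<l$.

Let $k=\lceil18\log(2M)\rceil$ and $K=3dk$. A \emph{description} is a list of $k$ sequences, each consisting of $3d$ indices of comparisons with a proposed binary label for each. There are at most $(2M)^K$ descriptions.

A description defines a ranker. Apply Lemma \ref{lem:oig} to each sequence, and take the majority vote of the $k$ predictors. In any pool, for $j<l$, say that $j$ beats $l$ if the vote on $(x,A_j,A_l)$ is $1$, and that $l$ beats $j$ otherwise. Order the positions by their number of wins, breaking ties by index. Let $\cH$ be the set of these rankers.

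Fix $r$, and let $Z$ be the set of sampled comparisons on which $c_r\ne\star$. We claim that some description sorts all $m$ pools. This is trivial if $Z$ is empty. Otherwise, by Lemma \ref{lem:oig}, for every distribution on $Z$ some correctly labeled sequence of length $3d$ gives error at most $1/3$. By the minimax theorem, some distribution over such sequences errs at each point of $Z$ with probability at most $1/3$. By Hoeffding's inequality, the majority of $k$ independent draws fails somewhere on $Z$ with probability at most $Me^{-k/18}<1$.

So some description agrees with $c_r$ on $Z$. In a sampled pool with $s$ correct entries, each correct entry then has at least $N-s$ wins and each incorrect entry has at most $N-s-1$. This proves the claim.

The error bound is trivial if $K>m/2$. Otherwise, note that the ranker of a fixed description depends on at most $K$ pools. The probability that it has $Q$-error above $z$ and sorts all the other pools is at most $e^{-zm/2}$. Hence the least error in $\cH$ exceeds $z$ with probability at most $(2M)^Ke^{-zm/2}$. Integrating bounds its expectation by $2(K\log(2M)+1)/m$.
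\end{proof}

\paragraph{Conventions for upper bounds.} Let $r\in\cR$ witness $\kappa$-realizability. Let $h_*\in\cH$ minimize the probability of failing to sort a training pool for $r$. It depends only on the first $m$ pools. By Lemma \ref{lem:finite},
\begin{equation}\label{eq:cover}
\log|\cH|\le CL,\qquad
\Pr(h_*\text{ does not sort a fresh training pool for }r_*)\le CL/n+\kappa .
\end{equation}
The weights $w_t$ are independent of the example used in round $t$. Therefore the expected loss of the final selection rule on a fresh \emph{training} pool equals the expected average online loss.

\subsection{Fresh prompts}\label{app:fresh}

Several lower bounds use prompts $(j,u)$, encoded by a prefix-free set of strings. Here $j$ is a \emph{block} and $u$ is uniform in $[U]$. Given a hidden parameter, the correct sets are drawn independently for each prompt. The $n+1$ training and test prompts are distinct except with probability at most $(n+1)^2/U$. When they are distinct, the correct sets behave as if redrawn for every example. We analyze this redrawn model and let $U\to\infty$.

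\section{BoN PROOFS}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem \ref{thm:bon}]
For BoN data, training and test pools have the same law, and $J_t$ is uniform and independent of the pool. Let $p_t$ be the normalized weights. The learner draws $h\sim p_t$ and selects its top entry.

Let $\ell_t(h)=1$ if the top entry of $h$ is $J_t$ and its observed reward is $0$. Let $\ell_t(h)=0$ otherwise. Update $w_{t+1}(h)=w_t(h)e^{-\ell_t(h)}$. The total weight is multiplied by $1-(1-1/e)\langle p_t,\ell_t\rangle$. Comparing the final total weight with the final weight of $h_*$ gives
\[
\sum_t\langle p_t,\ell_t\rangle\le2\sum_t\ell_t(h_*)+2\log|\cH|.
\]
Given the pool and the past, $N\ell_t(h)$ has expectation $\one\{\text{the top entry of $h$ is incorrect}\}$. The top entry of $h_*$ is incorrect only if the pool has no correct entry or $h_*$ does not sort it. Multiply by $N/m$, take expectations, and use \eqref{eq:chernoff} and \eqref{eq:cover}:
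\[
\risk\le2\Bigl(\frac1n+\frac{CL}n+\kappa\Bigr)+\frac{2CNL}{m}.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
(1) Let $k=\min\{d_0-1,2n\}$. Give $k$ of the shattered prompts mass $1/(2n)$ each, and give the remaining mass to one more. Let $\pi_0$ be uniform on the two responses of each triple, and choose the pattern $b$ uniformly. Each of the $k$ prompts is absent from the training set with probability at least $1/2$. In that case the learner answers it incorrectly with probability $1/2$. The risk is at least $k/(8n)$.

Two shattered triples with the same prompt cannot share a response, since some pattern would require that response to be both correct and incorrect. Each prompt thus appears in at most $2^{T-1}$ of the triples. This proves the last claim.

(2) Let $K=\lfloor1/\alpha\rfloor\ge2$, and let $\pi_0$ be uniform on $K$ responses. On each of $d$ prompts, exactly one of these responses is correct. On all other prompts every response is correct. This class has comparison dimension $d$.

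Choose the $d$ correct responses independently and uniformly. Give each of the $d$ prompts mass $p=\min\{1/d,K/(4n)\}$, and put the rest on another prompt. If a prompt occurs $s$ times in training, the learner's $s$ queries and final answer include its correct response with probability at most $(s+1)/K$. The risk is therefore at least $dp\,(1-(np+1)/K)\ge dp/4$.
\end{proof}

\section{SFT PROOFS}

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $F_\mu(j)=\sum_hp(h)\exp(\eta\phi_h^\mu(j))$, which is continuous in $\mu$. Map $\mu$ to the set of distributions supported on the maximizers of $F_\mu$. By Kakutani's theorem this map has a fixed point $\mu$. Let $D$ be its support, $s=|D|$, and $F_*=\max_jF_\mu(j)$. Then $F_\mu(j)=F_*$ for all $j\in D$.

Fix an order $h$. For $j\in D$, define
\[
v_j=\eta\Bigl(\sum_{k:\,j\succ_hk}\mu(k)-\mu(j)\,|\{k\in D:k\succ_hj\}|\Bigr).
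\]
Then $\eta\phi_h^\mu(j)\le v_j$ and $-\eta s\mu(j)\le v_j\le\eta$. Identity \eqref{eq:identity}, applied to the order restricted to $D$, gives $\sum_{j\in D}v_j=0$. Consequently
\begin{equation}\label{eq:brackets}
\sum_{j\in D}\Bigl(\frac1s+\eta\mu(j)\Bigr)(e^{v_j}-1)
=\sum_{j\in D}\Bigl[\frac{e^{v_j}-1-v_j}{s}+\eta\mu(j)(e^{v_j}-1)\Bigr].
\end{equation}

If $v_j\le0$, the inequality $e^v(1-v)\le1$ gives
\[
e^{v_j}-1-v_j\le(-v_j)(1-e^{v_j})\le\eta s\mu(j)(1-e^{v_j}),
\]
so the bracket is at most $0$. If $0<v_j\le\eta\le1$, then $e^{v_j}-1-v_j\le\eta^2$ and $e^{v_j}-1\le2\eta$, so the bracket is at most $\eta^2/s+2\eta^2\mu(j)$. Hence \eqref{eq:brackets} is at most $3\eta^2$.

Replacing $v_j$ by $\eta\phi_h^\mu(j)$ can only decrease the left side of \eqref{eq:brackets}. Averaging over $h\sim p$ then gives $(1+\eta)(F_*-1)\le3\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:online}]
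Let $g_t(j)=\frac12(1+\exp(\eta\phi_{h_*}^{\mu_t}(j)))$. By Lemma \ref{lem:key}, update \eqref{eq:update} multiplies the total weight by at most $1+\frac32\eta^2$, whatever $J_t$ is. Hence
\begin{equation}\label{eq:potential}
\sum_t\log g_t(J_t)\le\log|\cH|+\tfrac32\eta^2m .
\end{equation}
The inequality of arithmetic and geometric means gives $\log g_t\ge\frac\eta2\phi_{h_*}^{\mu_t}$. Also $-\log2\le\log g_t\le1$, because $\phi_{h_*}^{\mu_t}\le1$.

If $S_t$ is a top set of $h_*$, these two facts and \eqref{eq:identity} give
\[
\E[\log g_t(J_t)\mid J_1,\dots,J_{t-1}]\ \ge\ \E_{j\sim\Unif(S_t)}\log g_t(j)-2e_t\ \ge\ \tfrac\eta2\mu_t(S_t^c)-2e_t .
\]
Otherwise $e_t=1$, and the final lower bound still holds because $-\log2\ge\frac12-2$. Take expectations in \eqref{eq:potential} and multiply by $2/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sft}]
We may assume $L/n+\kappa\le1$. Use update \eqref{eq:update} with $\eta=\sqrt{L/n+\kappa}$.

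\emph{The law of a training pool.} Given $x$, let $G$ be the set of correct responses with probability $\gamma(x)$, and let $G=\Sigma^T$ otherwise. A draw $y^\circ$ from $\pi_0(\cdot|x)$ conditioned on $G$ has law $\pi^\circ(\cdot|x)$. Couple the actual demonstration $y$ with $y^\circ$ so that $\Pr(y\neq y^\circ)\le\kappa$.

Write $\Omega=(x,A,G)$. Let $P$ and $P^\circ$ be the laws of $(\Omega,J)$ when $y$ and $y^\circ$, respectively, are planted in the pool. Then $\TV(P,P^\circ)\le\kappa$. Put $S=\{j:A_j\in G\}$, or $S=[N]$ if this set is empty. Under $P^\circ$, the probability of $(A,J=j)$ given $(x,G)$ is
\begin{equation}\label{eq:plant}
\frac{\one\{A_j\in G\}}{N\,\pi_0(G|x)}\prod_{k=1}^N\pi_0(A_k|x).
\end{equation}
So under $P^\circ$, the position $J$ is uniform on $S$ given $\Omega$.

Let $P'$ be the law in which $\Omega$ has its $P$-marginal and $J$ is uniform on $S$ given $\Omega$. Then $\TV(P',P^\circ)\le\kappa$, and therefore
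\[
\E_P\,\TV\bigl(P(J\in\cdot\mid\Omega),\Unif(S)\bigr)=\TV(P,P')\le2\kappa .
\]

\emph{The online loss.} Condition on the first $m$ pools and on the variables $\Omega_t$ of the next $m$. The $J_t$ are then independent, so Theorem \ref{thm:online} applies. The set $S_t$ is a top set of $h_*$ whenever $h_*$ sorts the pool for $r_*$. Thus \eqref{eq:cover} gives $\E e_t\le CL/n+3\kappa$.

Let $\bar\mu_{x,A}$ be the final selection rule on the pool $(x,A)$, averaged over the training data and $t$. We obtain
\[
\E_P\,\bar\mu_{x,A}(S^c)\le\frac{C(L/n+\kappa)}\eta+3\eta\le C\eta .
\]
Under $P^\circ$ the expectation is larger by at most $\kappa\le\eta$.

\emph{Passing to test pools.} Let $W$ be the set of incorrect positions, and let $\hat p$ be the fraction of correct ones. Keep only the event that $G$ is chosen to be the correct set, and sum \eqref{eq:plant} over $j$. By \eqref{eq:chernoff},
\[
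\E_{P^\circ}\,\bar\mu_{x,A}(S^c)\ \ge\ \gamma\,\E_{x}\,\E_{A\sim\pi_0(\cdot|x)^{N}}\Bigl[\frac{\hat p}{P_0(x)}\,\bar\mu_{x,A}(W)\Bigr]\ \ge\ \frac\gamma2\Bigl(\risk-\frac1n\Bigr).
\]
Hence $\risk\le C\eta/\gamma+1/n$.
\end{proof}

\subsection{Lower bounds}\label{app:sftlower}

\begin{proof}[Proof of Theorem \ref{thm:cross}]
Use prompts $x=(j,u)$ with $j\in[d]$. For $\sigma\in\{0,1\}^d$, let $f_\sigma(x\circ0)=\sigma_j$, and let $f_\sigma$ vanish on all other strings. This class has VC dimension $d$, and $f_\sigma^{\rm AR}(x)=0\sigma_j$. The correct set is $\{0\sigma_j\}$ if $\tau(x)=2$, and we call such a prompt \emph{hard}. It is $\{00,01\}$ if $\tau(x)=1$. Let $\pi_0$ give mass $\alpha$ to each of $00$ and $01$, and the rest to $10$.

\emph{Upper bounds.} For SFT, apply Theorem \ref{thm:sft} with $L=\log(2|\cF|)$. For BoN, answer $00$ in block $j$ unless $00$ has received reward $0$ in that block, in which case answer $01$. If the hard prompts of block $j$ have mass $m_j$, the risk is at most $\sum_jm_j(1-\alpha m_j)^n\le d/(\alpha n)$.

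\emph{Lower bounds.} Let $j$ and $\sigma$ be uniform, and make each prompt hard with probability $\beta$, as in Appendix \ref{app:fresh}. Answering a hard prompt in block $j$ requires guessing $\sigma_j$. Suppose that flipping one coordinate of $\sigma$ changes the law of the data by at most $1/2$ in total variation. Then each guess is wrong with probability at least $1/4$, and the risk is at least $\beta/4$.

For BoN data, the two laws can be coupled to agree unless some example lies in block $j$, is hard, and has response $00$ or $01$. This has probability at most $2\alpha\beta n/d$. Take $\beta=\min\{1,d/(4\alpha n)\}$.

For SFT data, take $\gamma(x)\equiv\gamma$ and suppose $\gamma=1$ or $\alpha=1/2$. A demonstration in block $j$ equals $0\sigma_j$ with probability $(1+\gamma\beta)/2$, and otherwise equals the other element of $\{00,01\}$. For $\gamma\beta\le1/3$, the KL divergence between the two data laws is
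\[
\frac nd\,\gamma\beta\log\frac{1+\gamma\beta}{1-\gamma\beta}\le\frac{3n\gamma^2\beta^2}d .
\]
Take $\beta=\frac13\min\{1,\gamma^{-1}\sqrt{d/n}\}$ and apply Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of the claim in Remark \ref{rem:teacher}]
Use the preceding construction with $d=1$ and $\beta=1/2$. Let the teacher show $0\sigma_1$ on hard prompts, and the other element of $\{00,01\}$ on the rest. This teacher is correct and satisfies $\pi_{\rm SFT}\le\pi_0/\alpha$. Its demonstrations are uniform on $\{00,01\}$ for either value of $\sigma_1$. The risk is at least $\beta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
Let $T=1$, and partition the prompts into infinitely many infinite blocks. A reward in $\cR$ has one special block, on which only $1$ is correct. On every other prompt the correct set is $\{0\}$ or $\{0,1\}$, chosen arbitrarily. If only $1$ is correct on two prompts, they lie in the same block. No reward then makes only $0$ correct on one of them and only $1$ on the other. Hence $d(\cR)=1$.

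Set $\pi_0(0|x)=\alpha$, and put
\[
K=\bigl\lceil4\max\{1/\sqrt\kappa,\ \alpha/\kappa\}\bigr\rceil,\qquad\beta=1/K,\qquad\rho=\beta+(1-\beta)\alpha\le5/8.
\]
Let the block of the prompt and the special block $j_*$ be uniform in $[K]$. Draw $r_*$ as in Appendix \ref{app:fresh}. Outside block $j_*$, the correct set is $\{0\}$ with probability $\beta$ and $\{0,1\}$ otherwise. Inside block $j_*$, it is $\{0\}$ with probability $\rho$ and $\{1\}$ otherwise.

The expected mass of prompts on which $r_*$ violates the definition of $\cR$ is $\rho\beta\le\beta^2+\alpha\beta<\kappa/2$. So the task is $\kappa$-realizable with probability tending to one as $U\to\infty$.

In every block the perfect teacher shows $0$ with probability $\rho$. The data is therefore independent of $j_*$. The answer $0$ is wrong with probability $(1-\rho)\beta\ge3\beta/8$. The answer $1$ is wrong with probability at least $(1-\beta)\beta\ge3\beta/4$. Finally, $\beta\ge\frac18\min\{\sqrt\kappa,\kappa/\alpha\}$.
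\end{proof}

\subsection{Intermediate rates}

\begin{proof}[Proof of Theorem \ref{thm:continuum}]
Put $\theta=2(1-a)\in(0,1/2]$ and $b=(1-2\theta)/(1-\theta)\in[0,1)$, so that $\theta=(1-b)/(2-b)$. Constants may depend on $\theta$ and $\alpha$.

\emph{A family of graphs.} We claim that for all large $V$ there is a simple bipartite graph $\Gamma_V$ with $V$ vertices per side such that:
\begin{itemize}
\item all degrees lie in $[\delta/2,2\delta]$, where $\delta=V^{1-b}$;
\item any $k$ vertices span at most $Ck^{2-b}$ edges.
\end{itemize}
For $b=0$, take the complete bipartite graph. Otherwise include each edge independently with probability $p=V^{-b}$. The degree condition holds with probability tending to one, by a Chernoff bound.

A given set of $k$ vertices spans at least $s$ edges with probability at most $(epk^2/s)^s$. Take $s=\lceil12/b\rceil k$ if $k\le V^{b/2}$, and $s=\lceil e^2pk^2+3k\log(2V)\rceil$ otherwise. In both cases the probability is at most $(2V)^{-3k}$. In both cases $s\le Ck^{2-b}$, where the second uses $V^{b/2}<k\le2V$. A union bound over all vertex sets proves the claim.

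Let $\Gamma$ be the disjoint union of these graphs. Consider a connected subgraph with $k$ vertices, at most $m$ edges, and minimum degree $\Delta\ge1$. It satisfies $\Delta\le2Ck^{1-b}$ and $k\le2m/\Delta$, so $\Delta\le C'm^\theta$. By repeatedly removing a vertex of minimum degree, any $m$ edges of $\Gamma$ can be oriented so that all out-degrees are at most $C'm^\theta$.

\emph{The class.} Let $T=1$, and identify the prompts with the edges of $\Gamma$. A reward is specified by a vertex and a set $W$ of edges incident to it. On $W$, only $0$ is correct if the vertex is on the left, and only $1$ if it is on the right. Off $W$ both responses are correct. No reward makes $0$ incorrect on one prompt and $1$ incorrect on another, so $d(\cR)=1$.

\emph{Upper bound.} If the test prompt occurred in training, copy its demonstration. If one response has base probability below $\alpha$, return the other, which is correct by coverage.

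For the remaining case, let $E$ be the set of edges that occur exactly once among the $n+1$ prompts and on which both responses have base probability at least $\alpha$. Orient $E$, by a rule depending only on $E$, with out-degrees at most $\Delta=C'(n+1)^\theta$. Let $\lambda=\sqrt{\Delta\log n}$. Suppose the test edge $e$ has tail $v$. Put $i=0$ if $v$ is on the left, and $i=1$ otherwise. Compute
\[
Z=\sum_{e'\ne e\text{ with tail }v}\bigl(\one\{\text{the demonstration on }e'\text{ is }i\}-\pi_0(i|e')\bigr).
\]
Answer $i$ if $Z>\lambda$, and $1-i$ otherwise. By Hoeffding's inequality, $Z$ deviates from its mean by $\lambda$ in a given direction with probability at most $n^{-2}$.

Let $(v_*,W)$ specify $r_*$. Errors occur only on $W\cap E$. Suppose $e\in W$ has tail $v\ne v_*$. Then no other edge at $v$ lies in $W$, so $\E Z=0$. The answer $1-i$ is correct, and the error probability is at most $n^{-2}$.

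Now suppose that $k$ edges of $W\cap E$ have tail $v_*$. For each of them the answer $i$ is correct, and $\E Z\ge(k-1)\alpha$. Either $k\le1+2\lambda/\alpha$, or each has error probability at most $n^{-2}$. The $n+1$ prompts are exchangeable, so
\[
\risk\le\frac{1+2\lambda/\alpha}{n+1}+\frac1{n^2}\le Cn^{-a}\sqrt{\log n}.
\]

\emph{Lower bound.} Choose $V$ with $4n\le V\delta\le Cn$. Then $\delta\asymp n^\theta$, and $\Gamma_V$ has at least $2n$ edges. Let $P_X$ be uniform on these edges, and let $\pi_0$ be uniform. Choose $v_*$ uniformly among the $2V$ vertices. Put each edge at $v_*$ in $W$ independently with probability $\beta=1/(4\sqrt\delta)$.

Fix a test edge with left endpoint $u$ and right endpoint $v$. Condition on its absence from the training set, which has probability at least $1/2$. Let $P_u$ and $P_v$ be the laws of the data given $v_*=u$ and $v_*=v$. Let $P_\emptyset$ be the law when $W$ is empty.

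Given the training prompts, the demonstrations on different edges are independent under each of these laws. An edge at $u$ that occurs $s$ times contributes at most its $\chi^2$ divergence, $\beta^2(2^s-1)$, to $\KL(P_u\|P_\emptyset)$. Since $\E2^s\le(1+\frac1{2n-1})^n\le e$,
\[
\KL(P_u\|P_\emptyset)\le2\delta\beta^2(e-1)<2/9 .
\]
The same holds for $v$. Pinsker's inequality gives $\TV(P_u,P_v)\le2/3$. Hence
\[
\risk\ge\frac12\cdot\frac\beta{2V}\bigl(P_u(\hat y=1)+P_v(\hat y=0)\bigr)\ge\frac\beta{12V}\asymp\frac{\sqrt\delta}{n}\asymp n^{-a}.\qedhere
\]
\end{proof}

\subsection{Computation}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Write the responses as $\pm1$. If $(x,y)$ has reward $0$, then $-y$ is correct by coverage, so $\langle\theta,\Phi(x,-y)-\Phi(x,y)\rangle>0$. Find $\hat\theta$ satisfying all these strict inequalities by linear programming, and select the response with the larger score.

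Consider the event that an example has reward $0$ and that $\hat\theta$ selects its response. Its empirical frequency is zero, and its probability is half the risk. As $\hat\theta$ varies, these events form a class of VC dimension $O(d)$. The realizable VC bound gives risk $O(d\log(n)/n)$.

For the reduction, take examples $(v,\ell)$ in which $\ell$ equals $\mathrm{sign}\langle\theta,v\rangle$ flipped with an unknown probability $\nu(v)<1/2$. As usual, we append a constant coordinate to handle a bias term and assume that the boundary has no mass. Use prompts $x=(v,u)$ with $u$ uniform in $[U]$, and features $\Phi(x,y)=yv$.

Let $\xi_1,\dots,\xi_U$ be independent and uniform in $[0,1]$. Choose the threshold so that both responses are correct if $\xi_u<2\nu(v)$, and only $\mathrm{sign}\langle\theta,v\rangle$ is correct otherwise. When the values of $u$ are distinct, the perfect teacher's demonstrations have exactly the law of the labels $\ell$.

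We can therefore run the SFT learner on the noisy examples, with random values of $u$ attached. Up to an error of $(n+1)^2/U$, its risk averaged over $\xi$ equals
\[
\E\bigl[(1-2\nu(v))\one\{\hat y\neq\mathrm{sign}\langle\theta,v\rangle\}\bigr].
\]
This is the excess classification error. Take $U\ge(n+1)^2/\varepsilon$.
\end{proof}

\section{PROOFS FOR SFT WITH VERIFICATION}

\begin{proof}[Proof of Theorem \ref{thm:online2}]
Let $p$ be the normalized weights in some round. The matrix
\[
M(j,k)=\sum_hp(h)\bigl(\one\{j\succ_hk\}+\tfrac12\one\{j=k\}\bigr)
\]
satisfies $M(j,k)+M(k,j)=1$. By the minimax theorem, some $\mu$ has $(M\mu)(j)\le1/2$ for all $j$. Since $\mu^\top M\mu=1/2$, equality holds on its support. As $(M\mu)(j)=\sum_hp(h)u_h(j)$, this $\mu$ is a maximal lottery.

Put $X_h=u_h(J_t)-2u_h(K_t)+\frac12$, so that $|X_h|\le3/2$. Since $K_t$ lies in the support of $\mu_t$, we have $\sum_hp(h)X_h\le\frac12-1+\frac12=0$. The total weight never increases, and so
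\begin{equation}\label{eq:potential2}
\log w_{m+1}(h_*)\le\log|\cH|.
\end{equation}

Let $z=\mu_t(S_t^c)$, and suppose $S_t$ is a top set of $h_*$. Then $J_t$ is ranked above every incorrect position, so $u_{h_*}(J_t)\ge z$. Every position ranked below an incorrect one is also incorrect, so
\[
\sum_{k\notin S_t}\mu_t(k)\,u_{h_*}(k)=\tfrac12z^2 .
\]
Conditionally on the past, it follows that
\[
\E\bigl[X_{h_*}\one\{K_t\notin S_t\}\bigr]\ge z^2-z^2+\tfrac z2=\tfrac z2 .
\]
We have $\log(1+v)\ge v-v^2$ for $|v|\le1/6$. The expected increase of $\log w_t(h_*)$ is therefore at least
\[
\frac z{18}-\frac1{81}\cdot\frac94\,z=\frac z{36}.
\]

In each of the other $B$ rounds, the increase is at least $\log(5/6)\ge(z-8)/36$. Sum over $t$ and use \eqref{eq:potential2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:both}]
Use the scheme of Section \ref{sec:bon} with update \eqref{eq:update2}. The demonstrated position is always correct. Condition on all pools and demonstrated positions, and apply Theorem \ref{thm:online2}. By \eqref{eq:cover}, the final selection rule errs on a fresh training pool with probability at most $C(L/n+\kappa)$.

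Let $\omega(y)=\pi_{\rm SFT}(y|x)/\pi_0(y|x)$. This ratio lies in $[0,1/\alpha]$ and has mean $1$ under $\pi_0(\cdot|x)$. Given $x$, the law of a training pool has density $\frac1N\sum_j\omega(A_j)$ with respect to the law of a test pool. Apply \eqref{eq:chernoff} to the variables $\alpha\omega(A_j)$. It shows that the density is at least $1/2$, except on a set of test pools of probability at most $1/n$. Hence
\[
\risk\le2C(L/n+\kappa)+1/n.\qedhere
\]
\end{proof}

\end{document}
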